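# Matrix-Free Bilevel Learning of Affinely Parametrized Operators Has Oracle Complexity Θ(ε⁻³)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel learning of a linear operator $K$ that depends affinely on unconstrained parameters. The lower level is a saddle-point problem coupled by $K$, whose potentials are smooth and strongly convex with Lipschitz Hessians. The task is to find parameters with hypergradient norm at most $\epsilon$ and loss no larger than the initial one. Since training may enlarge $K$, the lower-level condition number has no a-priori bound. We prove that, with access only to operator products and to values and gradients of a smooth loss, the dimension-independent worst-case cost is $\Theta(\epsilon^{-3})$, rather than the usual $\epsilon^{-2}$. The lower bound holds for randomized algorithms. It holds already for Tikhonov denoising with one learned weight and one learned row, under a specially constructed loss that can be taken strongly convex. A warm-started inexact piggyback method attains the bound without logarithmic factors. If all entries of $K$ are learned, the same method needs only $O(\epsilon^{-8/3})$ primal-dual iterations.

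## 1 Introduction

Many variational models in imaging compute a reconstruction by solving

$$\min_x\ f(Kx)+g(x),\tag{P}$$

where $g$ measures the fit to the data and $f(K\,\cdot)$ is a regularizer. In bilevel learning, the operator $K=K(\theta)$ is chosen to minimize a loss $\mathcal L(\theta)$ evaluated at the solution of (P). The parameters $\theta$ may be regularization weights, filter coefficients, or all entries of $K$.

The piggyback method [2, 3] computes the hypergradient $\nabla\mathcal L$ by applying the primal-dual hybrid gradient algorithm (PDHG) [4] to (P) and to an adjoint problem. Bogensperger, Ehrhardt, Pock, Salehi and Wong [1] equipped it with a-posteriori error bounds and combined it with the adaptive line search of [5]. Their convergence theorem [1, Theorem 3] states that the hypergradients tend to zero. It gives no rate, and we ask what the best possible rate is when all lower-level work is counted.

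For a uniformly well-conditioned lower level, the answer is of order $\epsilon^{-2}$ up to logarithms [6, 7]. In terms of the lower-level condition number $\kappa_y$, Chen, Ji and Zhang [8] prove an $\Omega(\kappa_y^{5/2}\epsilon^{-2})$ bound for deterministic methods and record an $\tilde O(\kappa_y^{7/2}\epsilon^{-2})$ upper bound, with the remaining constants fixed. Other work treats unbounded smoothness of the upper level [9], or obtains larger exponents from stochastic noise [10].

These results do not settle the problem for (P), whose condition number grows like $\|K(\theta)\|^2$ and is therefore itself learned. The general upper bounds lose a high power of this quantity. The general lower bounds use instances that are not of the form (P).

Our lower bound builds on three known ideas. The nonconvex chain, with its flat regions and random rotation, comes from Carmon, Duchi, Hinder and Sidford [11]. Placing quadratic chains between its links comes from [12, 13] and was used for bilevel problems in [8], which is the closest earlier work. Hiding a linear map in Haar matrices is related to [14]. The new ingredient is a lower-level path whose length is proportional to a *learned* weight and which transmits a signal with only constant attenuation.

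Let $\kappa\ge1$ bound the norm of the initial operator and let $\Delta\le1$ bound the initial loss gap. We work under Assumptions 1–3 below, which are those of the error analysis in [1] read with global constants, for affine $K(\theta)$. We seek an $\epsilon$-stationary point that does not increase the loss, with $\epsilon$ at most a small multiple of $\Delta$. Our contributions are the following.

- We prove that every randomized method with matrix-free access needs
$$\Omega\Big(\frac{\Delta}{\epsilon^2}\Big(\kappa+\frac{\Delta}{\epsilon}\Big)\Big)$$
sequential oracle calls on some problem of polynomial dimension (Theorem 2). This includes the method of [1] with any tolerances and step-sizes.
- We show that a warm-started inexact piggyback method matches this bound for fixed smoothness constants (Theorem 1). The analysis uses an a-posteriori hypergradient bound that is independent of $\|K\|$.
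- We show that a condition such as non-increase of the loss is needed, since the hypergradient vanishes at infinity along almost every ray (Proposition 1).
- When every entry of $K$ is learned, we show that $\|K\|$ grows at most like the cube root of the iteration count. This lowers the upper bound to $O(\epsilon^{-8/3})$ (Proposition 2).

### 1.1 Notation

All spaces are finite-dimensional and Euclidean, and $\|\cdot\|$ is the Euclidean or operator norm. The map $y\otimes x$ sends $v$ to $\langle x,v\rangle y$. The letter $C_M$ denotes a constant that depends only on $M$ and may change between occurrences.

## 2 Hypergradients without a Bound on the Operator

### 2.1 Problem Setting

Let $K(\theta)=K_0+\mathcal K\theta$, where $\mathcal K$ is a linear map from parameters to operators. We consider

$$\min_\theta\ \mathcal L(\theta):=\ell(\hat z(\theta)),\qquad \hat z(\theta)=\arg\min_x\max_y\ \langle K(\theta)x,y\rangle+g(x)-f^*(y),$$

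starting from $\theta=0$. Write $z=(x,y)$ and $G(z)=g(x)+f^*(y)$. Fix $M\ge2$, $\kappa\ge1$ and $0<\Delta\le1$.

**Assumption 1.** $G$ is $C^2$ with $I\preceq\nabla^2G\preceq MI$. Moreover, $\nabla^2G$ is $M$-Lipschitz and $\|\nabla G(0)\|\le M$.

**Assumption 2.** The loss $\ell(z)=\ell_1(x)+\ell_2(y)$ is nonnegative, $\nabla\ell$ is $M$-Lipschitz, $\|\nabla\ell(0)\|\le M$, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

**Assumption 3.** $\|K_0\|\le\kappa$, and $\|\mathcal K\theta\|\le\|\theta\|$ for all $\theta$.

**Remark 1.** The unit constants are obtained by rescaling. The Lipschitz condition on $\nabla^2G$ follows from the one on $\nabla^2f$ and $\nabla^2g^*$ by [1, Lemma 4]. A bank of periodic convolutions with $k$ taps per filter satisfies $\|\mathcal K\theta\|\le\sqrt k\,\|\theta\|$, whatever the image size.

**Definition 1.** A point $\theta$ is an *$\epsilon$-solution* if $\|\nabla\mathcal L(\theta)\|\le\epsilon$ and $\mathcal L(\theta)\le\mathcal L(0)$.

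**Definition 2.** An *oracle call* at $(\theta,x,y)$ returns

$$K(\theta)x,\qquad K(\theta)^*y,\qquad \mathcal K^*(y\otimes x),\qquad \ell(x,y),\qquad \nabla\ell(x,y).$$

The functions $g,f^*$ and the constants $M,\kappa,\Delta$ are known. An algorithm may use randomness and unlimited computation between calls.

### 2.2 A-Posteriori Error Analysis

Define the skew operator $S_\theta(x,y)=(K(\theta)^*y,-K(\theta)x)$ and let $J=\operatorname{diag}(I,-I)$. For $Z=(X,Y)$, the lower-level and adjoint residuals are

$$r_\theta(z)=\nabla G(z)+S_\theta z,\qquad R_\theta(Z;z)=(\nabla^2G(z)+S_\theta)Z+J\nabla\ell(z).$$

Then $r_\theta(\hat z)=0$, and we define $\hat Z$ by $R_\theta(\hat Z;\hat z)=0$.

Let a dot denote differentiation in a parameter direction $\omega$. The implicit function theorem gives $(\nabla^2G(\hat z)+S_\theta)\dot z=-\dot S\hat z$. Since $(\nabla^2G+S_\theta)^*=J(\nabla^2G+S_\theta)J$, we obtain

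$$\langle\nabla\mathcal L(\theta),\omega\rangle=\langle J\hat Z,\dot S\hat z\rangle.\tag{1}$$

This is the piggyback formula of [2], namely $\nabla\mathcal L=\Gamma(\hat z,\hat Z)$ with

$$\Gamma(z,Z):=\mathcal K^*(y\otimes X+Y\otimes x).$$

By Assumption 3, $\|\Gamma(z,Z)\|\le\|z\|\|Z\|$ and $\|S_\theta-S_{\theta'}\|\le\|\theta-\theta'\|$.

**Lemma 1.** *Under Assumptions 1–3, the following hold for every $\theta$.*

1. *$\|\hat z\|\le M$ and $\|\hat Z\|\le2M^2$.*
2. *If $\|r_\theta(z)\|\le\delta$ and $\|R_\theta(Z;z)\|\le\delta$ with $\delta\le1$, then*
$$\|z-\hat z\|\le\delta,\qquad\|Z-\hat Z\|\le4M^3\delta,\qquad\|\Gamma(z,Z)-\nabla\mathcal L(\theta)\|\le10M^4\delta.$$
3. *$\nabla\mathcal L$ is Lipschitz with constant $L:=20M^6$.*

*Proof.* Since $S_\theta$ is skew, both residual maps are 1-strongly monotone. Hence

$$\|z-z'\|\le\|r_\theta(z)-r_\theta(z')\|,\qquad\|(\nabla^2G(z)+S_\theta)^{-1}\|\le1.\tag{2}$$

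This gives $\|\hat z\|\le\|\nabla G(0)\|\le M$ and $\|\hat Z\|\le\|\nabla\ell(\hat z)\|\le2M^2$.

For the second part, (2) gives $\|z-\hat z\|\le\delta$. Moreover,

$$(\nabla^2G(z)+S_\theta)(Z-\hat Z)=R_\theta(Z;z)-(\nabla^2G(z)-\nabla^2G(\hat z))\hat Z-J(\nabla\ell(z)-\nabla\ell(\hat z)),$$

so $\|Z-\hat Z\|\le(1+2M^3+M)\delta\le4M^3\delta$. By bilinearity of $\Gamma$, the hypergradient error is at most $\|z\|\|Z-\hat Z\|+\|z-\hat z\|\|\hat Z\|\le10M^4\delta$.

Finally, the exact solutions at $\theta'$ have residuals at most $2M^2\|\theta-\theta'\|$ at $\theta$. The second part gives the Lipschitz bound for nearby points, and hence globally. ∎

The constants in [1, Theorem 2] contain $\|K\|^2$. Using the residual of the coupled system removes this dependence. The third part also verifies the smoothness of $\mathcal L$ that is assumed in [5].

### 2.3 Stationarity at Infinity

**Proposition 1.** *Under Assumptions 1–3, for almost every $\omega$ we have $\|\nabla\mathcal L(t\omega)\|=O(1/t)$ as $t\to\infty$.*

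*Proof.* Let $W=(I+S_\theta)^{-1}$, so that $\|W\|\le1$ and $JW=W^*J$. The residual equations give $\hat z=Ww$ and $\hat Z=Ww'$, where

$$w=\hat z-\nabla G(\hat z),\qquad w'=\hat Z-\nabla^2G(\hat z)\hat Z-J\nabla\ell(\hat z).$$

Both vectors are bounded by $C_M$. By (1), a directional derivative of $\mathcal L$ equals $\langle Jw',W\dot SWw\rangle=-\langle Jw',\dot Ww\rangle$.

Each entry of $W$ is a quotient $p/q$ of polynomials in $\theta$, with $q=\det(I+S_\theta)$. Since $W$ is bounded, $\deg p\le\deg q=:k$. The partial derivatives of $p/q$ thus have denominator $q^2$ and numerator of degree at most $2k-1$. They are $O(1/t)$ along every ray on which the leading homogeneous part of $q$ does not vanish. ∎

So $\|\nabla\mathcal L(\theta_t)\|\to0$ can be achieved without any oracle call. This is why Definition 1 includes $\mathcal L(\theta)\le\mathcal L(0)$, which every descent method satisfies.

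## 3 The Cost of Inexact Piggyback Descent

### 3.1 Contraction of the Residual

For $\Lambda\ge\max\{1,\|K(\theta)\|\}$ and $\tau=1/(2\Lambda)$, a PDHG step with $K=K(\theta)$ is

$$x^+=\operatorname{prox}_{\tau g}(x-\tau K^*y),\qquad y^+=\operatorname{prox}_{\tau f^*}\big(y+\tau K(2x^+-x)\big).$$

The next lemma uses its proximal-point interpretation, due to He and Yuan [15].

**Lemma 2.** *The PDHG iterates satisfy $\|r_\theta(z^k)\|\le\sqrt3\,e^{-k/(4\Lambda)}\|r_\theta(z^0)\|$. The same holds for $R_\theta(\,\cdot\,;z)$ when PDHG is applied to the adjoint problem.*

*Proof.* Write $r=r_\theta(z)$ and $r^+=r_\theta(z^+)$. The proximal optimality conditions read

$$r^+=P(z-z^+),\qquad P=\begin{pmatrix}I/\tau&-K^*\\-K&I/\tau\end{pmatrix},\qquad\Lambda I\preceq P\preceq3\Lambda I.$$

Strong monotonicity gives

$$\langle r-r^+,P^{-1}r^+\rangle\ge\|P^{-1}r^+\|^2\ge\|r^+\|_{P^{-1}}^2/(3\Lambda).$$

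By Cauchy–Schwarz, $\|r\|_{P^{-1}}\ge(1+\frac1{3\Lambda})\|r^+\|_{P^{-1}}$. Now iterate, and use $\log(1+\frac1{3\Lambda})\ge\frac1{4\Lambda}$. The adjoint residual has the same form, with $G$ replaced by a separable 1-strongly convex quadratic. ∎

### 3.2 Warm-Started Descent

**Algorithm 1.** Set $\delta=\epsilon/(40M^4)$, $\lambda=\epsilon/(2L)$, $\theta_0=0$ and $z_{-1}=Z_{-1}=0$. For $t=0,1,\dots$:

1. Set $\Lambda_t=\kappa+\|\theta_t\|$.
2. Run PDHG from $z_{t-1}$ until $\|r_{\theta_t}(z_t)\|\le\delta$.
3. Run PDHG on the adjoint problem from $Z_{t-1}$ until $\|R_{\theta_t}(Z_t;z_t)\|\le\delta$.
4. Set $d_t=\Gamma(z_t,Z_t)$. If $\|d_t\|\le3\epsilon/4$, return $\theta_t$.
5. Set $\theta_{t+1}=\theta_t-\lambda d_t/\|d_t\|$.

Steps 2–4 are the inexact piggyback scheme of [1, Algorithm 2], with the stopping rule of Lemma 1. Each PDHG iteration, including its stopping test, takes a bounded number of oracle calls.

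**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\epsilon\le\Delta$. Algorithm 1 returns an $\epsilon$-solution after at most $C_M\frac{\Delta}{\epsilon^2}\big(\kappa+\frac\Delta\epsilon\big)$ oracle calls.*

*Proof.* By Lemma 1, $\|d_t-\nabla\mathcal L(\theta_t)\|\le\epsilon/4$, so the returned point is $\epsilon$-stationary. At any earlier iteration, $\langle\nabla\mathcal L(\theta_t),d_t\rangle\ge\frac\epsilon2\|d_t\|$. Therefore

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\lambda\epsilon}2+\frac{L\lambda^2}2=\mathcal L(\theta_t)-\frac{\lambda\epsilon}4.$$

Thus the loss decreases, there are at most $8L\Delta/\epsilon^2$ updates, and $\|\theta_t\|\le4\Delta/\epsilon$ throughout.

Lemma 1 gives $\|z_t\|\le2M$ and $\|Z_t\|\le3M^2$. Since $\lambda=\delta/M^2$, we have $\|r_{\theta_{t+1}}(z_t)\|\le2\delta$, and (2) yields $\|z_{t+1}-z_t\|\le3\delta$. Consequently,

$$\|R_{\theta_{t+1}}(Z_t;z_{t+1})\|\le\delta+3M^2\lambda+3M(3M^2+1)\delta\le C_M\delta.$$

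By Lemma 2, each iteration $t\ge1$ needs at most $C_M\Lambda_t$ PDHG steps, and $\Lambda_t\le\kappa+4\Delta/\epsilon$. The first iteration needs at most $C_M\kappa\log(2/\epsilon)\le C_M\kappa\Delta/\epsilon^2$ steps. Summing proves the claim. ∎

When no entries are shared or fixed, the operator grows more slowly.

**Proposition 2.** *In Theorem 1, let $\theta$ range over all matrices with the Frobenius norm, let $K_t=K_0+\theta_t$, and use $\Lambda_t=\max\{1,\|K_t\|\}$. Then $\|K_t\|^3\le\kappa^3+C_Mt$, and the number of PDHG iterations is at most*

$$C_M\frac\Delta{\epsilon^2}\Big(\kappa+\Big(\frac{\Delta}{\epsilon^2}\Big)^{1/3}\Big).$$

*Proof.* We have $K_{t+1}=K_t-\alpha d_t$ with $\alpha=\lambda/\|d_t\|\le1$ and $d_t=y_t\otimes X_t+Y_t\otimes x_t$. The stopping rules give $\|S_{\theta_t}z_t\|,\|S_{\theta_t}Z_t\|\le C_M$. Since $\|K_{t+1}-K_t\|\le1$, the vectors $K_{t+1}x_t$, $K_{t+1}X_t$, $K_{t+1}^*y_t$ and $K_{t+1}^*Y_t$ are also bounded by $C_M$.

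Suppose $s:=\|K_{t+1}\|>\|K_t\|$, and take unit vectors with $K_{t+1}v=sw$ and $K_{t+1}^*w=sv$. Each factor in

$$\langle w,d_tv\rangle=\langle w,y_t\rangle\langle X_t,v\rangle+\langle w,Y_t\rangle\langle x_t,v\rangle$$

is then at most $C_M/s$ in absolute value. Hence $s\le\|K_t\|+C_M/s^2$, which gives $s^3-\|K_t\|^3\le3s^2(s-\|K_t\|)\le C_M$. Insert the resulting bound on $\Lambda_t$ in the proof of Theorem 1. ∎

## 4 A Matching Lower Bound

We now construct problems on which Theorem 1 cannot be improved. A weak slope in the loss excludes stationary points until a regularization weight reaches the order $\Delta/\epsilon$. At that weight, the lower level transmits signals along paths of length of order $\Delta/\epsilon$. A stationary point can then only be found by traversing about $\Delta/\epsilon^2$ such paths in succession.

### 4.1 A Path with Constant Transmission

For an integer $n\ge1$, set $w_0=w_n=1$ and $w_j=n^{-1/2}$ for $0<j<n$. Define $B:\mathbb R^{n+1}\to\mathbb R^n$ by

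$$(B\xi)_j=\frac1{2\sqrt n}\Big(\frac{\xi_j}{w_j}-\frac{\xi_{j-1}}{w_{j-1}}\Big),\qquad j=1,\dots,n.$$

Absolute row and column sums are at most one, so $\|B\|\le1$. Let $\Pi_s=(I+s^2B^*B)^{-1}$, and put $a(s)=(\Pi_s)_{nn}$ and $b(s)=(\Pi_s)_{0n}$. By symmetry, also $a(s)=(\Pi_s)_{00}$.

**Lemma 3.** *For all $s\in\mathbb R$:*

1. *$1/3\le a\le1$ and $|b|\le a$;*
2. *$s\,a'(s)\le0$ and $|b'|\le|a'|\le3/n$;*
3. *$b\ge1/5$ if $|s|\ge4n$.*

*Proof.* Since $Bw=0$ and $\|w\|^2<3$, we have $ww^*/3\preceq\Pi_s\preceq I$. This gives the first part.

At $s=0$ the derivatives vanish. For $s\ne0$, the matrix $\Pi_s'=-\frac2s(\Pi_s-\Pi_s^2)$ is semidefinite, which gives $sa'\le0$ and $|b'|\le|a'|$. As $\Pi_s-\Pi_s^2\preceq I-\Pi_s$, we also get $|a'|\le2(1-a)/|s|$. This suffices when $|s|>n$. For $0<|s|\le n$, use

$$1/a=\min\{\|\xi\|^2+s^2\|B\xi\|^2:\xi_0=1\}$$

with $\xi_j=w_j(1-j/k)_+$ and $k=\lceil|s|\rceil$. We obtain

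$$1-a\le\frac1a-1\le\frac{k-1}n+\frac{s^2}{4nk}\le\frac{5|s|}{4n},$$

which proves the second part.

Finally, $e_n-e_0=2\sqrt n\,B^*\mathbf 1$ and $\|B\Pi_sB^*\|\le s^{-2}$. Hence

$$2(a-b)=\langle e_n-e_0,\Pi_s(e_n-e_0)\rangle\le4n^2/s^2.$$

For $|s|\ge4n$ this gives $b\ge\frac13-\frac18>\frac15$. ∎

### 4.2 The Hard Problems

**Lower level.** Take orthogonal $D\times D$ matrices $Q_{i,j}$ for $1\le i\le T$ and $0\le j\le n$. Write $x=(x_1,x_2,\xi)$, with scalars $x_1,x_2$ and blocks $\xi_{i,j}\in\mathbb R^D$. Define

$$(\mathbf B\xi)_{i,j}=\frac1{2\sqrt n}\Big(\frac{\xi_{i,j}}{w_j}-\frac{Q_{i,j}\xi_{i,j-1}}{w_{j-1}}\Big),\qquad j\ge1.$$

The parameters are $\theta=(s,\vartheta)$, with a scalar $s$ and $\vartheta=(\vartheta_1,\dots,\vartheta_T)\in(\mathbb R^D)^T$. Set

$$K(\theta)x=\Big(\big(1+\tfrac s{8n}\big)x_1,\ \ x_2-\sum_i\langle\vartheta_i,\xi_{i,n}\rangle,\ \ s\,\mathbf B\xi\Big),$$

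$$g(x)=\tfrac12\|x-u\|^2,\qquad u=(1,1,0),\qquad f^*(y)=\tfrac12\|y\|^2.$$

In the *frozen variant*, used only when $\kappa\ge4n$, the last component of $K(\theta)x$ is $\kappa\mathbf B\xi$, and $a,b$ are evaluated at $\kappa$.

The substitution $\xi_{i,j}=Q_{i,j}\cdots Q_{i,1}\xi'_{i,j}$ shows that $\mathbf B$ is orthogonally equivalent to a direct sum of copies of $B$. In particular $\|\mathbf B\|\le1$, and

$$\|(\mathcal K\theta)x\|^2\le s^2x_1^2+(\|\vartheta\|^2+s^2)\|\xi\|^2.$$

So Assumptions 1 and 3 hold with $M=2$ in both variants.

Fix a unit vector $v_{0,n}$, and define the hidden unit vectors

$$v_{i,0}=Q_{i,0}v_{i-1,n},\qquad v_{i,j}=Q_{i,j}v_{i,j-1}\quad(j\ge1).$$

The loss will read the two ends of each path, through

$$p_i(x)=\langle\xi_{i,n},v_{i,n}\rangle,\qquad q_i(x)=\langle\xi_{i,0},v_{i,0}\rangle.$$

Put $\zeta_i=\langle\vartheta_i,v_{i,n}\rangle$ and $\rho=\hat y_2$. The optimality conditions are $\hat x-u+K^*\hat y=0$ and $\hat y=K\hat x$. They give $\hat x_2=1-\rho$. They also show that $\hat\xi$ solves the path equations with source $\rho\vartheta_i$ in block $(i,n)$. By the substitution above, $\hat\xi_{i,n}=\rho a\vartheta_i$, so $\rho=1-\rho-\rho a\|\vartheta\|^2$. Therefore

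$$\rho=\frac1{2+a\|\vartheta\|^2},\qquad p(\hat x)=a\rho\zeta,\qquad q(\hat x)=b\rho\zeta,\qquad\hat x_1=\sigma\Big(\frac s{8n}\Big),\tag{3}$$

where $\sigma(t)=1/(1+(1+t)^2)$. Note also that $\|\hat x\|^2\le2$.

**Upper level.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Following the pattern of [11], let

$$\phi(t,t')=\Psi(-t)(2-\arctan t')-\Psi(t)(2+\arctan t').$$

Then $\partial_1\phi\le0$ everywhere, $\phi=0$ for $|t|\le\frac12$, and

$$\partial_2\phi(t,t')\le-\tfrac12\qquad\text{if }|t|\ge1\text{ and }|t'|\le1.\tag{4}$$

Let $C_0\ge1$ bound $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$. Set $\eta=1/120$ and $\beta=\eta\Delta/18$. Define the absolute constant $\nu$ by $24C_0\nu\Delta=\beta/64$. For $h>0$ with $Th^2\le\nu^2\Delta$, let

$$F(p,q)=h^2\sum_{i=1}^T\phi(p_{i-1}/h,\,q_i/h),\qquad p_0:=h.$$

The summands involve disjoint variables, so

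$$|F|\le C_0\nu\Delta\le\beta/4,\qquad\|\nabla F\|\le C_0\nu\sqrt\Delta,\qquad\|\nabla^2F\|\le C_0.\tag{5}$$

Fix a smooth $\chi$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$, and put

$$\ell_0(x)=\chi(\|x\|^2)\big(\beta x_1+\eta x_2+F(p(x),q(x))\big).$$

By (5), there is an absolute constant $\gamma\in(0,1]$ such that $\gamma\ell_0$, its gradient and its Hessian are bounded by $\frac12$. We use either of the losses

$$\ell=1+\gamma\ell_0(x)\qquad\text{or}\qquad\ell=1+\gamma\ell_0(x)+\tfrac12\|x-u/2\|^2+\tfrac12\|y\|^2.\tag{6}$$

The first depends only on $x$, and the second is strongly convex. The optimality conditions imply $\|\hat x\|^2+\|\hat y\|^2=\langle u,\hat x\rangle$, so the added quadratic equals $\frac14$ at every saddle point. In both cases, (3) gives $\mathcal L=\gamma\mathcal F+\text{const}$, where

$$\mathcal F(\theta)=\beta\,\sigma\Big(\frac s{8n}\Big)+\eta\Big(\frac12-\rho\Big)+F(a\rho\zeta,b\rho\zeta).$$

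The first two terms are nonnegative, so $\mathcal F(0)-\inf\mathcal F\le\beta\le\Delta$. Thus Assumption 2 holds with $M=2$.

**Lemma 4.** *Suppose $\mathcal F(\theta)\le\mathcal F(0)$. Then $\|\vartheta\|\le1$. If also $|\zeta_T|<h$, then*

$$\|\nabla\mathcal F(\theta)\|\ge\min\Big\{\frac\beta{64n},\frac h{60}\Big\}.$$

*In the frozen variant, the right-hand side can be replaced by $h/60$.*

*Proof.* The hypothesis and (5) give

$$\eta\big(\tfrac12-\rho\big)\le\beta\big(\tfrac12-\sigma(\tfrac s{8n})\big)+2C_0\nu\Delta\le\beta.\tag{7}$$

Hence $\frac13\le\rho\le\frac12$. Since $\frac12-\rho=\frac12a\rho\|\vartheta\|^2\ge\|\vartheta\|^2/18$, we also get $\|\zeta\|^2\le\|\vartheta\|^2\le\Delta$.

*Case 1: $|s|\le4n$ and the problem is not frozen.* We bound the three terms of $\partial_s\mathcal F$.

On $[-\frac12,\frac12]$ we have $\sigma'\le-\frac14$, so the first term contributes at most $-\beta/(32n)$.

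Next, $\partial_s\rho=-a'\rho^2\|\vartheta\|^2$, so the second term contributes $\eta(\frac12-\rho)\cdot2\rho a'/a$. This is nonpositive for $s\ge0$. For $s<0$ we have $\sigma(s/(8n))\ge\frac12$, so (7) and Lemma 3 bound it by $18C_0\nu\Delta/n$.

Finally, Lemma 3 gives $|\partial_s\rho|\le3/(4n)$, and hence $|\partial_s(a\rho)|,|\partial_s(b\rho)|\le3/n$. By (5), the third term contributes at most $6C_0\nu\Delta/n$. In total,

$$\partial_s\mathcal F\le-\frac\beta{32n}+\frac{24C_0\nu\Delta}n=-\frac\beta{64n}.$$

*Case 2: $|s|\ge4n$ or the problem is frozen.* Now $b\rho\ge1/15$. Write $p=a\rho\zeta$ and $q=b\rho\zeta$. Since $|p_T|<h$, there is a first index $i\ge1$ with $|p_i|<h$. Then $|p_{i-1}|\ge h$ and $|q_i|<h$. By (4), $\partial_{q_i}F\le-h/2$, and we always have $\partial_{p_i}F\le0$.

Differentiate as $\vartheta_i$ moves in the unit direction $v_{i,n}$. Then $\dot\zeta=e_i$ and $\dot\rho=-2\rho p_i$, so $|\dot\rho|\le h$. Since $2C_0\nu\le\eta$, we obtain

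$$\begin{aligned}\dot{\mathcal F}&=a\rho\,\partial_{p_i}F+b\rho\,\partial_{q_i}F+\dot\rho\big(-\eta+\langle\nabla F,(a\zeta,b\zeta)\rangle\big)\\&\le-\frac h{30}+h(\eta+2C_0\nu)\le-\frac h{60}.\end{aligned}$$

This proves the lemma. ∎

### 4.3 Randomized Algorithms

It remains to show that the hidden vectors can only be found one at a time. The next lemma is a linear-algebraic analogue of pointer chasing [16].

**Lemma 5.** *Let $Q_1,\dots,Q_N$ be independent Haar-distributed orthogonal $D\times D$ matrices, with $D\ge4mN$. Let $v_0$ be a fixed unit vector and $v_k=Q_kv_{k-1}$. In each round, a randomized procedure selects, for every $k$, at most $m$ vectors to be multiplied by $Q_k$ and at most $m$ by $Q_k^*$. It then receives all the products. If $t<k\le N$ and $\omega$ is a vector of norm at most one computed after $t$ rounds, then*

$$\mathbb E\langle\omega,v_k\rangle^2\le4mN^2/D.$$

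*Proof.* Fix the internal randomness. Reveal the products of each round one at a time, those with the $Q_k$ first, and let $\mathcal H$ denote the current history. Let $U_k$ be the span of the queries to $Q_k$ and the answers from $Q_k^*$ revealed so far. Let $P_k$ be its orthogonal projector. Then $A_k=Q_kP_k$ is known, and $\dim U_k\le2mN\le D/2$.

Given $\mathcal H$, the restrictions of the $Q_k$ to $U_k^\perp$ are independent, uniformly distributed isometries onto $(Q_kU_k)^\perp$. This follows by induction. A query reveals the image or preimage of at most one new, already chosen unit vector, and by Haar invariance the isometry between the remaining complements stays uniform. Compare [14, Theorem 3.1].

It follows that $\mathbb E[v_k\mid\mathcal H]=\mu_k:=A_k\cdots A_1v_0$. The matrices $\Sigma_k=\mathbb E[v_kv_k^*\mid\mathcal H]$ satisfy

$$\Sigma_k\preceq A_k\Sigma_{k-1}A_k^*+\tfrac2D(I-A_kA_k^*).$$

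By induction on $k$,

$$\Sigma_k\preceq\mu_k\mu_k^*+\tfrac2DI.\tag{8}$$

Let $\pi_k(t)$ be the value of $\mathbb E\|\mu_k\|^2$ after $t$ rounds, so $\pi_k(0)=0$ for $k\ge1$. Consider round $t+1$. The space $U_k$ enlarged by this round's queries to $Q_k$ is known before the round, and has dimension at most $2mt+m$. By (8), once these queries are answered,

$$\mathbb E\|P_kv_{k-1}\|^2\le\pi_{k-1}(t)+2(2mt+m)/D.$$

A query to $Q_k^*$ may be replaced by its normalized component $\omega'$ orthogonal to $Q_kU_k$, and skipped if that component is zero. It raises $\|P_kv_{k-1}\|^2$ by $\langle\omega',v_k\rangle^2$. Since $\mu_k\in Q_kU_k$, (8) bounds the conditional mean of this increment by $2/D$.

At the end of the round, $\|\mu_k\|=\|\mathbb E[P_kv_{k-1}\mid\mathcal H]\|$. Jensen's inequality therefore gives

$$\pi_k(t+1)\le\pi_{k-1}(t)+4mN/D.$$

For $k>t$ we conclude that $\pi_k(t)\le4mN(N-1)/D$. A last application of (8) finishes the proof. ∎

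**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, $0<\Delta\le1$, $0<\epsilon\le c\Delta$, and let $m\ge1$ be an integer. There is a distribution on problems satisfying Assumptions 1–3 with $M=2$, of dimension polynomial in $m$, $\kappa$ and $1/\epsilon$, such that every randomized algorithm using at most*

$$c\,\frac\Delta{\epsilon^2}\Big(\kappa+\frac\Delta\epsilon\Big)$$

*rounds of $m$ simultaneous oracle calls returns an $\epsilon$-solution with probability at most $1/10$. The lower level is $\min_x\frac12\|x-u\|^2+\frac12\|K(\theta)x\|^2$. The loss can be chosen either to depend only on $x$ or to be strongly convex in $(x,y)$.*

*Proof.* Set $h=120\epsilon/\gamma$ and $T=\lfloor\nu^2\Delta/h^2\rfloor$. If $\kappa\le\Delta/\epsilon$, take $n=\lfloor\gamma\beta/(128\epsilon)\rfloor$. Otherwise use the frozen variant with $n=\lfloor\kappa/4\rfloor$. For small enough $c$ we have $T,n\ge1$, and the permitted number of rounds is at most $N-1$, where $N=T(n+1)$. By Lemma 4, every $\epsilon$-solution satisfies

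$$\|\vartheta_T\|\le1\qquad\text{and}\qquad|\langle\vartheta_T,v_{T,n}\rangle|\ge h.\tag{9}$$

Number the pairs $(i,j)$ lexicographically by $k=1,\dots,N$, so that $v_k=Q_kv_{k-1}$ and $v_N=v_{T,n}$. Draw the $Q_k$ independently from Haar measure, with

$$D=\lceil640(m+1)^2N^4/h^2\rceil.$$

We simulate the algorithm by a procedure as in Lemma 5, with $m+1$ in place of $m$. The three operator outputs of a call are computed exactly from one product with each $Q_k$ and each $Q_k^*$. In round $t$, the simulator also requests $Q_tv_{t-1}$, and so knows $v_1,\dots,v_t$ at the end of that round. It answers the loss queries of round $t$ using (6), keeping only the summands of $F$ for which $(i,0)$ has number at most $t$. These involve only known vectors.

For an omitted summand, the pair $(i-1,n)$ has number at least $t$. That summand vanishes near $x$ whenever $|p_{i-1}(x)|<h/2$. Also, $\ell_0$ vanishes near every $x$ with $\|x\|\ge2$. So the simulated answer at $x$ is correct unless

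$$\|x\|<2\qquad\text{and}\qquad|\langle\xi_k,v_k\rangle|\ge h/2\quad\text{for some }k\ge t.\tag{10}$$

The query is chosen after $t-1$ rounds. Apply Lemma 5 to $\frac12\xi_k\mathbf 1_{\{\|x\|<2\}}$ and use Markov's inequality. For a fixed simulated query and a fixed $k\ge t$, the event in (10) has probability at most $64(m+1)N^2/(Dh^2)$. The same bound holds for the event that the simulated output satisfies (9), since at most $N-1$ rounds are used.

There are at most $mN^2+1$ such events, so their union has probability at most $1/10$. Outside it, the simulated and true runs coincide, and the output violates (9). ∎

**Remark 2.** The method of [1] is covered. Its steps use only the oracle, the known functions $g,f^*$, and the number $\|K(\theta)\|$, which in our family does not depend on the $Q_k$. The second loss in (6) meets the convexity requirement of its line search. Hence no rule for tolerances, step-sizes or warm starts brings its worst-case cost below the bound of Theorem 2.

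**Remark 3.** Matrix-free access is essential. Suppose systems with $I+S_\theta/M$ can be solved, for instance by the Fourier transform for periodic convolutions. Replace PDHG by

$$z^+=(I+S_\theta/M)^{-1}\big(z-\nabla G(z)/M\big).$$

This map contracts by $1-1/M$, and $\|r_\theta(z^+)\|\le M\|z^+-z\|\le\|r_\theta(z)\|$. Thus $\|r_\theta(z^{k+1})\|\le(1-1/M)^k\|r_\theta(z^0)\|$, and likewise for the adjoint problem. The proof of Theorem 1 then gives $C_M\Delta/\epsilon^2$ solves and oracle calls.

## 5 Conclusions

Under Assumptions 1–3 with fixed $M$, and for $\epsilon\le c\Delta$, the dimension-independent oracle complexity of finding an $\epsilon$-solution is

$$\Theta\Big(\frac{\kappa\Delta}{\epsilon^2}+\frac{\Delta^2}{\epsilon^3}\Big).$$

The second term comes from the conditioning that the operator acquires during training. Inexact piggyback differentiation with warm starts is optimal in this model, and randomization does not improve on it. A better worst-case rate requires more structure, such as a direct solver for the coupling operator.

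Several questions remain open. Our hard loss is a smooth perturbation of a squared error, and we do not know the complexity for the squared error itself. The exponent $8/3$ for fully learned matrices is only an upper bound, and we have not optimized the dependence on $M$. Finally, Theorem 2 also applies to the larger class in which $f^*$ need not be smooth, as for Huber-type regularizers, but Theorem 1 does not. The cost there may be higher.
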